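# Which Hölder maps solve a strongly convex parametric equilibrium problem in Hilbert space?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone weak vector equilibrium problems on a fixed bounded closed convex subset of a Hilbert space. The bifunction vanishes on the diagonal and is strongly convex of order $\alpha\ge2$ in its second variable. It is Lipschitz in a parameter from a metric space, $\theta$-uniformly with $0\le\theta\le1$. The scalarized solution maps are known to be $1/(\alpha-\theta)$-Hölder. We prove that a map into the constraint set is such a solution map if and only if, for every $r>0$, it lies within distance $r$ of a $1/(2-\theta)$-Hölder map with constant $O(r^{(2-\alpha)/(2-\theta)})$.

On an infinite-dimensional ball, with arbitrary parameter spaces, all $1/(\alpha-\theta)$-Hölder maps occur exactly when $\alpha=2$ or $\theta=0$. In that setting, equilibrium and optimization problems have the same scalarized solution maps exactly when $\theta\in\{0,1\}$. In $\mathbb R^n$ all these Hölder maps are minimizer maps, and the worst loss in the constants has order $n^{\theta/2}$ unless $(\alpha,\theta)=(2,1)$. For $\alpha=2$ we also characterize the convex-valued weak solution maps, allowing infinitely many criteria.

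**Keywords:** Vector equilibrium problem, solution mapping, Hölder continuity, strong convexity, inverse parametric optimization.

**MSC(2020):** Primary: 49K40; Secondary: 90C31, 46B85.

## 1. Introduction

Let $K$ be a convex set, $Y$ a normed space ordered by a cone $C$ with nonempty interior, and $M$ a metric space. For $f:K\times K\times M\to Y$ and $\mu\in M$, the parametric weak vector equilibrium problem asks for $\bar x\in K$ with
$$f(\bar x,y,\mu)\notin-\operatorname{int}C,\qquad\forall y\in K. \tag{1.1}$$
Its scalar form [7] covers both variational inequalities and minimization problems.

Hölder estimates for the solutions were first derived from strong monotonicity; see [1, 6, 21], and [15] for set-valued weak solution maps. Anh, Khanh and Tam [2] used strong convexity in the second variable instead. Preechasilp and Wangkeeree [20] carried this approach over to (1.1). Suppose that $f$ is monotone and strongly convex of order $\alpha$, and that replacing $\mu$ by $\nu$ changes it by at most $m\,d(\mu,\nu)\|x-y\|^\theta$. Their result shows that the weak solution map is a union of single-valued branches, each Hölder with exponent $1/(\alpha-\theta)$.

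We ask whether this is all that the hypotheses imply. *For fixed $\alpha$ and $\theta$, which maps are branches?*

The closest converse results we know belong to inverse parametric programming. They represent continuous maps [4] or differences of convex functions [11] through parametric convex programs, without prescribing these moduli. Approximation and extension of Hölder maps have been studied separately in metric geometry, where dimension-dependent obstructions are well known [5, 14, 17, 18]. We have not found this subject connected with solution maps of (1.1).

We answer the question for a fixed bounded closed convex set in a Hilbert space, for $\alpha\ge2$ and $0\le\theta\le1$, under the usual normalization $f(x,x,\mu)=0$. Theorem 3.7 identifies the branches as an approximation class, with constants independent of the dimension. For an infinite-dimensional ball and arbitrary parameter spaces, Theorem 4.4 gives the following picture.

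| Exponents | Is every $1/(\alpha-\theta)$-Hölder map a branch? | Is every branch a minimizer map? |
|---|---|---|
| $\theta=0$ | yes | yes |
| $\alpha=2,\ 0<\theta<1$ | yes | no |
| $\alpha=2,\ \theta=1$ | yes | yes |
| $\alpha>2,\ 0<\theta<1$ | no | no |
| $\alpha>2,\ \theta=1$ | no | yes |

Section 2 collects notation and tools. Section 3 proves the characterization and a set-valued version for $\alpha=2$, and constructs maps that are hard to approximate. Section 4 treats optimization problems and the dependence on the dimension.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, $B(a,r)$ is a closed ball, $K\subset X$ is nonempty, bounded, closed and convex, and $(M,d)$ is a metric space. We fix $\alpha\ge2$ and $0\le\theta\le1$, and put
$$p=\alpha-\theta,\qquad q=2-\theta,\qquad \mathbb D=\{2^j:j\in\mathbb Z\}.$$
Thus $1\le q\le p$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\alpha$ and $\theta$. We use the convention $0^0=1$.

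Let $C$ be a closed convex pointed cone in a normed space $Y\neq\{0\}$, and let $e\in\operatorname{int}C$. Put $[-e,e]=(e-C)\cap(C-e)$ and
$$B_e^*=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\}.$$
The solution set of (1.1) is denoted by $S_W(\mu)$. For $\xi\in B_e^*$, let
$$S(\xi,\mu)=\{x\in K:\xi(f(x,y,\mu))\ge0\ \ \forall y\in K\}.$$

**Definition 2.1** ([20]). A map $\varphi:K\to Y$ is *$h.\alpha$-strongly $C$-convex with respect to $e$* if, for all $x,y\in K$ and $t\in(0,1)$,
$$(1-t)\varphi(x)+t\varphi(y)-\varphi((1-t)x+ty)\in ht(1-t)\|x-y\|^\alpha e+C.$$

**Lemma 2.2** ([15]; see [20, Lemma 2.3]). *If every $f(x,\cdot,\mu)$ is $C$-convex, then $S_W(\mu)=\bigcup_{\xi\in B_e^*}S(\xi,\mu)$.*

We also use the following classical results.

**Lemma 2.3.**

(a) (Fan [10]) *Let $D_y\subset K$, $y\in K$, be closed and convex. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iD_{y_i}$ for every finite family, then $\bigcap_yD_y\ne\emptyset$.*

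(b) (Kirszbraun; see [5, Chapter 1]) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

(c) (Brascamp–Lieb [8]) *Suppose a probability measure on a Euclidean space has density $e^{-U}$, where $U-\frac\kappa2\|\cdot\|^2$ is convex with values in $(-\infty,\infty]$ and $\kappa>0$. Then every $L$-Lipschitz function has variance at most $L^2/\kappa$.*

(d) (Expanders; see [12]) *There is $\lambda_0>0$ with the following property. For every even $N\ge4$, some $3$-regular graph $(V,\mathcal E)$ with $N$ vertices satisfies*
$$\lambda_0\sum_{z\in V}\|F(z)-\bar F\|^2\le\sum_{\{z,z'\}\in\mathcal E}\|F(z)-F(z')\|^2$$
*for every Hilbert space valued $F$, where $\bar F$ is its mean.*

(e) ([3, Section 9.4]) *For $y\in\mathbb R^n$ and nonempty compact convex $Q\subset\mathbb R^n$, one can choose $P(Q,y)\in Q$ such that $P(Q,y)=y$ when $y\in Q$, and $P(\cdot,y)$ is Lipschitz for the Hausdorff distance with a constant depending only on $n$.*

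The characterization is stated in terms of the following quantity.

**Definition 2.4.** For $u:M\to X$ and $b\ge1$, let
$$[u]_b=\sup_{\mu\ne\nu}\frac{\|u(\mu)-u(\nu)\|^b}{d(\mu,\nu)},$$
$$A(u)=\sup_{r>0}\ r^{\alpha-2}\inf\big\{[v]_q:\ v:M\to X,\ \|v-u\|_\infty\le r\big\}.$$

Thus $[u]_b<\infty$ means that $u$ is $1/b$-Hölder. If $\alpha=2$, then $A(u)=[u]_q$: take $v=u$ for one inequality and let $r\to0$ for the other. In general,
$$A(u)<1\quad\Longrightarrow\quad\|u(\mu)-u(\nu)\|\le4\,d(\mu,\nu)^{1/p}. \tag{2.1}$$
Indeed, for $r=\|u(\mu)-u(\nu)\|/4>0$, an approximant gives $(2r)^q\le r^{2-\alpha}d(\mu,\nu)$.

We build strongly convex functions one scale at a time.

**Definition 2.5.** An *$r$-block at $a\in X$* is a convex function $\psi:X\to[0,\infty)$ such that:

- $\psi$ is $25r^{\alpha-1}$-Lipschitz and vanishes on $B(a,r)$;
- $\psi-\frac14r^{\alpha-2}\|\cdot\|^2$ is convex on $B(x,r)$ whenever $10r\le\|x-a\|\le20r$.

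Averages of $r$-blocks at $a$ are again such blocks. So is $\sup_j(\psi_j-t_j)$, if the $\psi_j$ are such blocks, all $t_j\ge0$, and some $t_j=0$. Put
$$\phi(z)=\int_0^{\|z\|}\min\{(\rho-3)_+,25\}\,d\rho,\qquad\phi_r(z)=r^\alpha\phi(z/r).$$

**Lemma 2.6.**

(i) *If $\|a-a'\|\le2r$, then $\phi_r(\cdot-a')$ is an $r$-block at $a$.*

(ii) $\|\nabla\phi_r(z)-\nabla\phi_r(z')\|\le r^{\alpha-2}\min\{1,100r/\|z\|\}\,\|z-z'\|$.

(iii) *Let $\psi_r$ be an $r$-block at $a$ for each $r\in\mathbb D$, and let $g=\sum_r\psi_r$. Then $g\ge g(a)=0$, and $g$ is $50R^{\alpha-1}$-Lipschitz on $B(a,R)$. For $t\in(0,1)$,*
$$(1-t)g(x)+tg(y)-g((1-t)x+ty)\gtrsim t(1-t)\max\{\|x-a\|,\|y-a\|\}^{\alpha-2}\|x-y\|^2. \tag{2.2}$$
*Inequality (2.2) also holds for $g=\|\cdot-a\|^\alpha$. Both functions are therefore $h.\alpha$-strongly convex with $h\gtrsim1$.*

*Proof.* For (i) and (ii) we may take $r=1$. The function $\phi$ is convex and $C^1$, vanishes on $B(0,3)$, and satisfies $\|\nabla\phi\|\le25$. With $\rho=\|z\|$, the radial and tangential eigenvalues of its Hessian are $1$ and $1-3/\rho$ for $3<\rho<28$. For $\rho>28$ they are $0$ and $25/\rho$. In particular, they are at least $1/2$ for $7\le\rho\le23$, which proves (i).

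The same formulas show that $\nabla\phi$ is $1$-Lipschitz, so it remains to prove (ii) for $\|z\|>100$. If $\|z-z'\|\ge\|z\|/2$, use $\|\nabla\phi\|\le25$. Otherwise the Hessian has norm at most $50/\|z\|$ along $[z,z']$.

For (iii), only terms with $r<R$ contribute on $B(a,R)$, which gives the Lipschitz bound. Suppose that $R=\|x-a\|\ge\|y-a\|$ and $R>0$. Let $k(\tau)=g(x+\tau(y-x))$. For $0<\tau<1/4$, the point $x+\tau(y-x)$ is at distance at least $R/2$ from $a$. This distance lies in $[10r,20r]$ for some dyadic $r\ge R/40$. Hence the nonnegative measure $k''$ satisfies
$$k''\gtrsim R^{\alpha-2}\|x-y\|^2\,d\tau\quad\text{on }(0,1/4).$$
For $g=\|\cdot-a\|^\alpha$, the same bound follows from the Hessian. The left side of (2.2) equals
$$\int_0^1\min\{t,\tau\}(1-\max\{t,\tau\})\,k''(d\tau),$$
and the integrand is at least $t(1-t)\tau(1-\tau)$. This proves (2.2). The last assertion follows from $\|x-y\|\le2R$. □

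## 3. Characterization of solution maps

We impose the following assumptions, with constants $h>0$ and $m\ge0$.

**(A₁)** $f(x,x,\mu)=0$ and $f(x,y,\mu)+f(y,x,\mu)\in-C$.

**(A₂)** Each $f(x,\cdot,\mu)$ is continuous and $h.\alpha$-strongly $C$-convex with respect to $e$.

**(A₃)** $f(x,y,\mu)-f(x,y,\nu)\in m\,d(\mu,\nu)\|x-y\|^\theta[-e,e]$ for $x\ne y$.

**Remark 3.1.** These are hypotheses (H₂)–(H₄) of [20] for a fixed constraint set, with three differences. First, we add $f(x,x,\mu)=0$. Second, we require only continuity in $y$, although all bifunctions constructed below are Lipschitz in $y$, uniformly in $x$ and $\mu$. Third, [20] allows $d^\gamma$ in (A₃). The case $0<\gamma\le1$ is covered here, since $d^\gamma$ is again a metric.

**Definition 3.2.** A *realization* of $u:M\to K$ is a scalar bifunction ($Y=\mathbb R$, $C=\mathbb R_+$, $e=1$) satisfying (A₁)–(A₃) and
$$f(u(\mu),y,\mu)\ge0\qquad\forall y\in K,\ \mu\in M.$$
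Let $E(u)$ be the infimum of $m/h$ over all realizations, with $\inf\emptyset=\infty$.

The first lemma is the known Hölder estimate [2, 20].

**Lemma 3.3.** *For a realization of $u$, the point $u(\mu)$ is the only solution at $\mu$, and*
$$f(u(\mu),y,\mu)\ge h\|y-u(\mu)\|^\alpha. \tag{3.1}$$
*Moreover, $2[u]_p\le E(u)$.*

*Proof.* If $x$ is a solution at $\mu$, then
$$0\le f(x,x+t(y-x),\mu)\le tf(x,y,\mu)-ht(1-t)\|y-x\|^\alpha.$$
Dividing by $t$ and letting $t\to0$ gives (3.1). If $x'\ne x$ is a solution at $\nu$, then
$$2h\|x-x'\|^\alpha\le f(x,x',\mu)+f(x',x,\nu)\le m\,d(\mu,\nu)\|x-x'\|^\theta.$$
This proves the other assertions. □

Suppose a vector problem satisfies (A₁)–(A₃) and, as in [20], all sets $S(\xi,\mu)$ are nonempty. Each $\xi\circ f$ satisfies the scalar assumptions with the same constants. Hence $S(\xi,\mu)=\{x_\xi(\mu)\}$ and $E(x_\xi)\le m/h$. We call the maps $x_\xi$ the *branches* of the problem.

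Conversely, if $f$ realizes $u$, then the vector problem with bifunction $fe$ has $S_W(\mu)=S(\xi,\mu)=\{u(\mu)\}$. Thus, for any $(Y,C,e)$, the possible branches are exactly the maps with $E(u)<\infty$.

For necessity we use a proximal step. We put it in Minty form, following the usual KKM approach [7], so that no continuity in the first variable is needed.

**Lemma 3.4.** *Let $f$ realize $u$ with $h=1$. For $\varepsilon>0$, $z\in X$ and $\mu\in M$, there is $a\in K$ such that*
$$f(y,a,\mu)\le\varepsilon\langle a-z,y-a\rangle\qquad\forall y\in K. \tag{3.2}$$
*If $a'$ corresponds in the same way to $(\varepsilon,z',\nu)$, then*
$$\|a-u(\mu)\|^{\alpha-1}\le\varepsilon\|z-u(\mu)\|,\qquad
\|a-a'\|\le\|z-z'\|+\Big(\frac{2m\,d(\mu,\nu)}\varepsilon\Big)^{1/q}. \tag{3.3}$$

*Proof.* The sets
$$D_y=\{a\in K:f(y,a,\mu)+\varepsilon\langle a-z,a-y\rangle\le0\}$$
are closed and convex. For a convex combination $a=\sum t_iy_i$,
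$$\sum_it_i\big(f(y_i,a,\mu)+\varepsilon\langle a-z,a-y_i\rangle\big)\le\sum_{i,j}t_it_jf(y_i,y_j,\mu)\le0.$$
So Lemma 2.3(a) gives (3.2).

With $x=u(\mu)$, inequalities (3.1) and (3.2) give
$$\|a-x\|^\alpha\le\varepsilon\langle a-z,x-a\rangle\le\varepsilon\langle x-z,x-a\rangle.$$
This proves the first estimate.

For the second, suppose $w=a-a'\ne0$ and put $y=(a+a')/2$. Then
$$\begin{aligned}
0=2f(y,y,\mu)&\le f(y,a,\mu)+f(y,a',\nu)+m\,d(\mu,\nu)\|w\|^\theta\\
&\le-\tfrac\varepsilon2\langle w-(z-z'),w\rangle+m\,d(\mu,\nu)\|w\|^\theta.
\end{aligned}$$
Therefore
$$(\|w\|-\|z-z'\|)_+^q\le\|w\|^{1-\theta}(\|w\|-\|z-z'\|)_+\le2m\,d(\mu,\nu)/\varepsilon.\qquad\square$$

For sufficiency we first construct monotone vector fields and then turn them into a bifunction. For $R,t\ge0$, let $s=s(R,t)\ge0$ be the unique solution of
$$\max\{R,s\}^{\alpha-2}s^q=t.$$
Explicitly, $s=t^{1/p}$ if $R\le t^{1/p}$, and $s=(R^{2-\alpha}t)^{1/q}$ otherwise. Set
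$$\omega(R,t)=\max\{R,s\}^{\alpha-2}s,\qquad\chi(R,t)=s\,\omega(R,t).$$
All three functions are nondecreasing in $t$. For $t>0$ we have $\omega=ts^{\theta-1}$ and $\chi=ts^\theta$. Since $q\ge1$, the ratio $t/s$ is also nondecreasing. Hence
$$s(R,t)\ge(t/t')\,s(R,t')\qquad(0\le t<t'). \tag{3.4}$$
Given $u$, write
$$R_\mu(x)=\|x-u(\mu)\|,\qquad W_\mu(x,y)=\max\{R_\mu(x),R_\mu(y)\}^{\alpha-2}\|x-y\|^2.$$

**Lemma 3.5.** *Let $A(u)<1$. There are $C^1$ functions $g_\mu$ as in Lemma 2.6(iii), with $a=u(\mu)$, whose gradients $F_\mu$ satisfy*

(F₁) $\|F_\mu(x)\|\le c_1R_\mu(x)^{\alpha-1}$;

(F₂) $\langle F_\mu(x)-F_\mu(y),x-y\rangle\ge c_0W_\mu(x,y)$;

(F₃) $\|F_\mu(x)-F_\nu(x)\|\le c_1\,\omega(R_\nu(x),d(\mu,\nu))$.

*The constants $c_0,c_1>0$ depend only on $\alpha$ and $\theta$.*

*Proof.* For $r\in\mathbb D$, choose $v_r$ with $\|v_r-u\|_\infty\le r$ and $[v_r]_q\le r^{2-\alpha}$. Put
$$g_\mu(x)=\sum_{r\in\mathbb D}\phi_r(x-v_r(\mu)).$$
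The series of gradients converges uniformly on bounded sets, and Lemma 2.6 gives (F₁). To obtain (F₂), divide (2.2) by $t$, let $t\to0$, and add the same inequality with $x$ and $y$ exchanged.

For (F₃), put $t=d(\mu,\nu)$ and $R=R_\nu(x)$. If $R\le t^{1/p}$, then $R_\mu(x)\le5t^{1/p}$ by (2.1). In this case $\omega(R,t)=t^{(\alpha-1)/p}$, so (F₁) suffices.

If $R>t^{1/p}$, then $R_\mu(x)\le5R$, and only terms with $r<5R$ contribute. Apply Lemma 2.6(ii) with $z=x-v_r(\nu)$. The minimum there is at most $200r/R$, because either $r>R/2$ or $\|z\|\ge R/2$. Thus
$$\|F_\mu(x)-F_\nu(x)\|\le\frac{200}R\sum_{r<5R}r^{\alpha-1}(r^{2-\alpha}t)^{1/q}\lesssim R^{\alpha-2}(R^{2-\alpha}t)^{1/q}=\omega(R,t).$$
Here the geometric series converges because $\alpha-1-(\alpha-2)/q\ge1$. □

The bifunction $\langle F_\mu(x),y-x\rangle$ need not be Lipschitz in $\mu$. We correct this by an envelope of McShane type [16], with a penalty chosen to preserve monotonicity.

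**Lemma 3.6.** *Let $u:M\to K$ satisfy $\|u(\mu)-u(\nu)\|\le4d(\mu,\nu)^{1/p}$, and let the fields $F_\mu$ satisfy* (F₁)–(F₃). *Then $u$ has a realization $f$, with $h$ and $m$ depending only on $\alpha,\theta,c_0,c_1$, such that*
$$0\le f(x,y,\mu)-\langle F_\mu(x),y-x\rangle\le\tfrac{c_0}2W_\mu(x,y). \tag{3.5}$$

*Proof.* For a constant $L\ge c_1$ to be chosen, define
$$f_0(x,y,\mu)=\sup_{\nu\in M}\big\{\langle F_\nu(x),y-x\rangle-L\chi(R_\nu(x),d(\mu,\nu))\big\},$$
$$f(x,y,\mu)=f_0(x,y,\mu)+c_02^{-\alpha}\|y-x\|^\alpha.$$
As a function of $y$, $f_0$ is a supremum of affine functions with slopes at most $c_1(\operatorname{diam}K)^{\alpha-1}$. So Lemma 2.6(iii) gives (A₂).

Fix $x,y$, and put $\sigma=\|y-x\|$ and $\ell(\nu)=\langle F_\nu(x),y-x\rangle$. The choice $\nu=\mu$ shows that $f_0\ge\ell(\mu)$. For arbitrary $\nu$, write $R=R_\nu(x)$, $t=d(\mu,\nu)$ and $s=s(R,t)$. By (F₃),
$$\ell(\nu)-L\chi(R,t)-\ell(\mu)\le\omega(R,t)(c_1\sigma-Ls). \tag{3.6}$$
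The supremum may therefore be restricted to those $\nu$ for which $s\le c_1\sigma/L\le\sigma$. Call them *admissible*.

Let $\nu$ be admissible. If $R\ge8^{p/q}s$, then $t\le(R/8)^p$. Hence $R\le R_\mu(x)+4t^{1/p}\le R_\mu(x)+R/2$, so $R\le2R_\mu(x)$. Otherwise $R\le8^{p/q}\sigma$. In both cases
$$\max\{R,\sigma\}\lesssim\max\{R_\mu(x),R_\mu(y)\},$$
because $\sigma\le R_\mu(x)+R_\mu(y)$. Now (3.6) gives
$$f_0-\ell(\mu)\lesssim c_1^2L^{-1}W_\mu(x,y).$$
Choose $L$ so large that $f_0-\ell(\mu)\le\frac{c_0}4W_\mu(x,y)$. Since $\sigma^\alpha\le2^{\alpha-2}W_\mu(x,y)$, we obtain (3.5). Together with (F₂), it implies (A₁). It also shows that $u(\mu)$ is a solution, since $F_\mu(u(\mu))=0$.

It remains to prove (A₃). Let $\sigma>0$ and $\tau=d(\mu,\mu')>0$, and let $\nu$ be admissible for $\mu$. Put $t'=t+\tau\ge d(\mu',\nu)$ and $s'=s(R,t')$.

If $s'\le2\sigma$, then (3.4) gives $s^\theta\ge(t/t')(s')^\theta$. Hence
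$$\chi(R,t')-\chi(R,t)\le(s')^\theta\,\frac{(t')^2-t^2}{t'}\le4\tau\sigma^\theta,$$
and therefore
$$f_0(x,y,\mu')\ge\ell(\nu)-L\chi(R,t)-4L\tau\sigma^\theta. \tag{3.7}$$

If $s'>2\sigma\ge2s$, then (3.4) gives $t\le t'/2$, so $t'\le2\tau$. By (F₃),
$$f_0(x,y,\mu')\ge\ell(\mu')\ge\ell(\nu)-c_1\sigma t'(s')^{\theta-1}\ge\ell(\nu)-2c_1\tau\sigma^\theta.$$
Thus (3.7) holds again.

Take the supremum over admissible $\nu$, and then exchange $\mu$ and $\mu'$. This proves (A₃) with $m=4L$. □

We can now prove the main result.

**Theorem 3.7.** *For every $u:M\to K$,*
$$E(u)\asymp A(u).$$
*In particular, $u$ is a branch of a problem satisfying* (A₁)–(A₃) *if and only if $A(u)<\infty$. The constants do not depend on $X$, $K$ or $M$.*

*Proof.* Multiplying $d$ by a positive number divides both quantities by that number. So (2.1) and Lemmas 3.5 and 3.6 give $E(u)\lesssim A(u)$. For $\alpha=2$, the reverse inequality is Lemma 3.3.

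Let $\alpha>2$, and take a realization, normalized so that $h=1$. Given $r>0$, put $r_j=2^jr$ and choose $J\ge1$ with $r_J\ge\operatorname{diam}K$. Let $v_J$ be a constant map into $K$. For $j=J-1,\dots,0$, let $v_j(\mu)$ be the point given by Lemma 3.4 with
$$z=v_{j+1}(\mu),\qquad\varepsilon=r_j^{\alpha-2}/2.$$
The first estimate in (3.3) gives $\|v_j-u\|_\infty\le r_j$ by induction. The second gives
$$\|v_0(\mu)-v_0(\nu)\|\le\sum_{j\ge0}\big(4m\,r_j^{2-\alpha}d(\mu,\nu)\big)^{1/q}\lesssim\big(m\,r^{2-\alpha}d(\mu,\nu)\big)^{1/q}.$$
Hence $A(u)\lesssim m$. □

**Remark 3.8.** Apply this approximation to all branches of a vector problem and use Lemma 2.2. For every $r>0$, the map $S_W$ is then within Hausdorff distance $r$ of a set-valued map $S_r$ with
$$\operatorname{haus}(S_r(\mu),S_r(\nu))^{2-\theta}\lesssim(m/h)\,r^{2-\alpha}d(\mu,\nu).$$
As in (2.1), this recovers the estimate of [20, Theorem 3.7] in our setting, up to a constant.

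When $\alpha=2$, the construction also prescribes entire solution sets.

**Theorem 3.9.** *Let $\alpha=2$, and let $Q:M\rightrightarrows K$ have nonempty closed convex values. The following are equivalent.*

(i) *$Q=S_W$ for some $(Y,C,e)$ and some problem satisfying* (A₁)–(A₃) *with all $S(\xi,\mu)$ nonempty.*

(ii) *There is a family $(u_i)_{i\in I}$ with $\sup_i[u_i]_q<\infty$ and $Q(\mu)=\{u_i(\mu):i\in I\}$ for all $\mu$.*

*If $\dim X<\infty$, both hold if and only if $Q$ is $1/q$-Hölder for the Hausdorff distance.*

*Proof.* Lemmas 2.2 and 3.3 show that (i) implies (ii).

Assume (ii), and rescale $d$ so that all $[u_i]_q\le1$. The fields $x-u_i(\mu)$ satisfy (F₁)–(F₃) with $c_0=c_1=1$. Lemma 3.6 gives realizations $f_i$ with common constants, including a common Lipschitz constant in $y$, such that
$$0\le f_i(x,y,\mu)-\langle x-u_i(\mu),y-x\rangle\le\tfrac12\|y-x\|^2.$$
Take $Y=\ell_\infty(I)$ with its positive cone and $e=(1)_i$. Then $f=(f_i)_i$ satisfies (A₁)–(A₃).

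Each $u_i(\mu)$ is a weak solution, since $f_i(u_i(\mu),\cdot,\mu)\ge0$. If $x\in K\setminus Q(\mu)$, let $y$ be its projection onto $Q(\mu)$. Then $\langle x-u_i(\mu),y-x\rangle\le-\|y-x\|^2$ for all $i$, so $f(x,y,\mu)\in-\operatorname{int}C$. Thus $S_W=Q$.

For $\xi\in B_e^*$, define $a\in X$ by $\langle a,w\rangle=\xi((\langle u_i(\mu),w\rangle)_i)$. Separation gives $a\in Q(\mu)$. The lower bound on the $f_i$ gives $\xi(f(a,y,\mu))\ge0$ for all $y\in K$. This proves (i).

Finally, (ii) clearly implies Hölder continuity of $Q$. In finite dimension, the selections $P(Q(\cdot),y)$, $y\in K$, of Lemma 2.3(e) give the converse. □

We next construct Hölder maps that are hard to approximate. Poincaré inequalities on discrete cubes are a familiar tool for this purpose; see, for example, [17]. We use a lamplighter graph over an expander, whose bounded degree allows a random map into $\mathbb R^n$ to be controlled along all paths. The lower estimate is in the spirit of the relaxation time bounds in [19], and we prove it directly.

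**Lemma 3.10.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $1<\beta\le2$. For all sufficiently large $n$, there are a finite metric space $(M_n,d_n)$ and a map $u_n:M_n\to B(0,2)\subset\mathbb R^n$ such that:*

(i) $[u_n]_\beta\le c_2$;

(ii) *if $v$ maps $M_n$ into a Hilbert space containing $\mathbb R^n$ and $\|v-u_n\|_\infty\le1/4$, then*
$$[v]_b\ge c_3\,n^{\frac{\beta-b}{2(\beta-1)}}\qquad(1\le b\le2).$$

*Proof.* Let $N$ be the least even integer with $N\ge n^{1/(\beta-1)}$. For large $n$ we have $4\le N\le e^n$. Take $(V,\mathcal E)$ from Lemma 2.3(d).

Let $M_n=\{-1,1\}^V\times V$. From a vertex $(\eta,z)$ there are four edges: one changes the sign of $\eta_z$, and three move $z$ to a neighbor. Let $d_n$ be the graph distance divided by $\sqrt{nN}$.

Choose independent uniform random vectors $a_x\in\{\pm n^{-1/2}\}^n$, $x\in V$, and put
$$U(\eta)=N^{-1/2}\sum_{x\in V}\eta_xa_x.$$
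Along a path of $k$ edges, $U$ changes by $2N^{-1/2}$ times a signed sum of at most $k$ distinct vectors $a_x$. The initial $z$ and the steps determine the set of indices. So at most $N4^k2^k$ such sums occur.

Hoeffding's inequality and a $1/2$-net of the sphere with at most $5^n$ points show that a given sum has norm greater than $2t$ with probability at most $5^ne^{-nt^2/(2k)}$. Take $t^2=8k(n+k)/n$. The total probability of failure is at most
$$\sum_{k\ge1}N8^k5^ne^{-4(n+k)}\le(5e^{-3})^n\sum_{k\ge1}(8e^{-4})^k<1.$$
We can therefore fix the $a_x$ so that $U$ changes by at most $12(\sqrt{k/N}+k/\sqrt{nN})$ along every path of $k$ edges, for every $k$.

Let $u_n(\eta,z)$ be the projection of $U(\eta)$ onto $B(0,2)$. At two points with distance $\delta=k/\sqrt{nN}$, its values differ by at most
$$12\big(\sqrt{k/N}+\min\{1,\delta\}\big).$$
We have $(k/N)^{\beta/2}\le kN^{-\beta/2}\le\delta$ and $\min\{1,\delta\}^\beta\le\delta$. This proves (i).

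For (ii), let $\mathbb E$ denote the uniform average over $\eta$. Expanding the square of $\|U\|^2$ gives $\mathbb E\|U\|^4\le3$. Also,
$$\|u_n-U\|=(\|U\|-2)_+\le\|U\|^2/8.$$
Hence, for each $z$,
$$\big(\mathbb E\|v(\eta,z)-U(\eta)\|^2\big)^{1/2}\le\tfrac14+\tfrac{\sqrt3}8<\tfrac12.$$
Put $v_x(z)=\mathbb E[\eta_xv(\eta,z)]$, and let $\bar v_x$ be its mean over $z$. Bessel's inequality and averaging give $\sum_x\|\bar v_x-N^{-1/2}a_x\|^2\le1/4$. Since $\|a_x\|=1$,
$$\Big(\sum_x\|\bar v_x\|^2\Big)^{1/2}\ge\tfrac12. \tag{3.8}$$

Let $\varepsilon$ be the largest increment of $v$ across an edge. The sign-changing edges give $\|v_x(x)\|\le\varepsilon/2$. By Lemma 2.3(d) and Bessel's inequality,
$$\sum_x\|v_x(x)-\bar v_x\|^2\le\frac1{\lambda_0}\sum_{\{z,z'\}\in\mathcal E}\sum_x\|v_x(z)-v_x(z')\|^2\le\frac{3N}{2\lambda_0}\varepsilon^2.$$
Together with (3.8), this gives $\varepsilon\ge cN^{-1/2}$ for an absolute $c>0$. Thus $[v]_b\ge c^b\sqrt n\,N^{(1-b)/2}$, which proves (ii). □

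## 4. Application to optimization problems

The weak vector optimization problem is the case
$$f(x,y,\mu)=g(y,\mu)-g(x,\mu)$$
of (1.1). Its branches are the minimizer maps of the functions $\xi\circ g$. Let $O(u)$ be the infimum of $m/h$ over realizations of $u$ of this form. Then
$$2[u]_p\le E(u)\le O(u). \tag{4.1}$$
Here (A₁) is automatic. Assumption (A₃) says that $g(\cdot,\mu)-g(\cdot,\nu)$ has $\theta$-Hölder seminorm at most $m\,d(\mu,\nu)$.

**Proposition 4.1.** *Let $u:M\to K$.*

(i) *If $\theta=0$, then $O(u)\lesssim[u]_p$.*

(ii) *If $\theta=1$, then $O(u)\lesssim A(u)$.*

(iii) *If $M$ is isometric to a subset of a Hilbert space, then $O(u)\lesssim[u]_p$.*

(iv) *If $X=\mathbb R^n$, then $O(u)\lesssim n^{\theta/2}[u]_p$.*

*Proof.* For (ii), rescale $d$ so that $A(u)<1$, and take $g(\cdot,\mu)=g_\mu$ from Lemma 3.5. Since $\omega(R,t)=t$ when $\theta=1$, condition (F₃) gives (A₃).

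In the remaining parts, rescale $d$ so that $[u]_p\le1$. For (i), take
$$g(y,\mu)=\sup_\nu\{\|y-u(\nu)\|^\alpha-d(\mu,\nu)\}.$$
This function is nonnegative, vanishes at $u(\mu)$, and is $1$-Lipschitz in $\mu$. By Lemma 2.6(iii), it is strongly convex with $h\gtrsim1$.

We may now assume $\theta>0$. For every $r>0$,
$$\|u(\mu)-u(\nu)\|\le\begin{cases}r,&d(\mu,\nu)\le r^p,\\ r^{1-p}d(\mu,\nu),&d(\mu,\nu)\ge r^p.\end{cases} \tag{4.2}$$
For $0<\theta<1$, we will find $r$-blocks $\psi_r(\cdot,\mu)$ at $u(\mu)$ whose differences $\delta_r=\psi_r(\cdot,\mu)-\psi_r(\cdot,\nu)$ satisfy
$$|\delta_r(x)-\delta_r(y)|\le50\,d(\mu,\nu)\,r^\theta\min\{1,\Lambda\|x-y\|/r\}. \tag{4.3}$$
Since $\sum_{r\in\mathbb D}r^\theta\min\{1,t/r\}\lesssim t^\theta$, the function $g=\sum_r\psi_r$ then gives $O(u)\lesssim\Lambda^\theta$.

(iii) On a maximal $r^p$-separated subset of $M$, the map $u$ is $r^{1-p}$-Lipschitz. Extend this restriction by Lemma 2.3(b). We obtain $v_r$ with $[v_r]_1\le r^{1-p}$ and $\|v_r-u\|_\infty\le2r$. If $\theta=1$, apply (ii). Otherwise take $\psi_r(y,\mu)=\phi_r(y-v_r(\mu))$. Lemma 2.6 gives
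$$|\delta_r|\le25r^\theta d(\mu,\nu),\qquad\|\nabla\delta_r\|\le r^{\theta-1}d(\mu,\nu).$$
So (4.3) holds with $\Lambda=1$.

(iv) First let $0<\theta<1$, and put
$$\psi_r^0(y,\mu)=\sup_\nu\{\phi_r(y-u(\nu))-25r^\theta d(\mu,\nu)\}.$$
This function is $25r^\theta$-Lipschitz in $\mu$. By (4.2), terms with $d(\mu,\nu)\ge r^p$ do not exceed the term $\nu=\mu$. Thus only centers within $r$ of $u(\mu)$ matter.

As in randomized smoothing [9], let $\psi_r(y,\mu)$ be the mean of $\psi_r^0(\cdot,\mu)$ over $B(y,r)$. By Lemma 2.6(i), it is an $r$-block at $u(\mu)$. The ratio of the volumes of the unit balls in dimensions $n-1$ and $n$ is at most $\sqrt n$. Therefore
$$\frac{\operatorname{vol}(B(x,r)\setminus B(y,r))}{\operatorname{vol}B(x,r)}\le\min\{1,\sqrt n\,\|x-y\|/r\}.$$
This gives (4.3) with $\Lambda=\sqrt n$.

For $\theta=1$, we use the averaging formula behind the Steiner point [3]. For $\|w\|\le1$, let
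$$\Phi(w,\mu)=\sup_\nu\{\langle u(\nu),w\rangle-r^{1-p}d(\mu,\nu)\},$$
and let $v(\mu)$ be the mean of $\nabla_w\Phi(w,\mu)$ over the unit ball. By (4.2), the function $\Phi(\cdot,\mu)-\langle u(\mu),\cdot\rangle$ is $r$-Lipschitz. Hence $\|v-u\|_\infty\le r$.

The divergence theorem gives $v(\mu)=n\int\Phi(w,\mu)\,w\,dw$, where $dw$ is normalized measure on the unit sphere. Now $\Phi$ is $r^{1-p}$-Lipschitz in $\mu$, and $\int|\langle w,a\rangle|\,dw\le n^{-1/2}$ for unit vectors $a$. Thus
$$[v]_1\le\sqrt n\,r^{1-p}=\sqrt n\,r^{2-\alpha}.$$
So $A(u)\le\sqrt n$, and (ii) applies. □

Minimizer maps satisfy an additional restriction: they can be smoothed by taking the mean of a Gibbs measure. The accuracy estimate below is a standard one from simulated annealing; compare [13].

**Lemma 4.2.** *Let $u_n$ be as in Lemma 3.10, for any $\beta\in(1,2]$. For every Hilbert space $X\supset\mathbb R^n$ and every bounded closed convex $K\supset u_n(M_n)$,*
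$$O(u_n)\gtrsim n^{\theta/2}.$$

*Proof.* Let $g$ give a realization with $h=1$. Put
$$K_0=\operatorname{conv}u_n(M_n),\qquad\varepsilon=4^{-\alpha-1},\qquad T=\varepsilon/n,\qquad G_\mu=g(\cdot,\mu)+\tfrac\varepsilon2\|\cdot\|^2.$$
Let $\pi_\mu$ be the probability measure on $K_0$ with density proportional to $e^{-G_\mu/T}$, relative to Lebesgue measure on its affine hull. Let $v(\mu)$ be its mean.

Write $x=u_n(\mu)$. The substitution $y\mapsto(x+y)/2$ and convexity give
$$\int_{K_0}e^{-G_\mu(y)/T}\,dy\ge2^{-n}\int_{K_0}e^{-(G_\mu(x)+G_\mu(y))/(2T)}\,dy.$$
Thus $\int e^{(G_\mu-G_\mu(x))/(2T)}\,d\pi_\mu\le2^n$. By Jensen's inequality, $G_\mu(v(\mu))\le G_\mu(x)+2nT$. Using (3.1) and $\|x\|\le2$, we get
$$\|v(\mu)-x\|^\alpha\le2\varepsilon+2nT=4^{-\alpha}.$$
Lemma 3.10(ii) therefore gives $[v]_1\ge c_3\sqrt n$.

We now bound $[v]_1$ from above. Fix $\mu,\nu$, and put
$$D=g(\cdot,\nu)-g(\cdot,\mu),\qquad H=m\,d_n(\mu,\nu),\qquad\rho=n^{-1/2}.$$
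The function
$$\widetilde D(y)=\min_{z\in K_0}\{D(z)+H\rho^{\theta-1}\|y-z\|\}$$
is $H\rho^{\theta-1}$-Lipschitz. Since $t^\theta\le\rho^\theta+\rho^{\theta-1}t$, assumption (A₃) gives $0\le D-\widetilde D\le H\rho^\theta$ on $K_0$.

For $\tau\in[0,1]$, let $\pi^\tau$ have density proportional to $e^{-(G_\mu+\tau D)/T}$ on $K_0$. Lemma 2.3(c) applies with $\kappa=n$. Under $\pi^\tau$, the standard deviation of $D$ is therefore at most $2H\rho^\theta$. For a unit vector $a$, that of $\langle\cdot,a\rangle$ is at most $\rho$. Hence
$$\Big|\frac d{d\tau}\int\langle y,a\rangle\,d\pi^\tau\Big|=\frac1T\big|\operatorname{Cov}_{\pi^\tau}(\langle\cdot,a\rangle,D)\big|\le\frac{2H}\varepsilon\,n^{(1-\theta)/2}.$$
Integration gives $[v]_1\lesssim m\,n^{(1-\theta)/2}$. Comparing the two bounds yields $m\gtrsim n^{\theta/2}$. □

Let $E_n$ and $O_n$ be the suprema of $E(u)/[u]_p$ and $O(u)/[u]_p$. They are taken over all metric spaces $M$, all bounded closed convex $K\subset\mathbb R^n$, and all $u:M\to K$ with $0<[u]_p<\infty$.

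**Theorem 4.3.**

(i) *If $(\alpha,\theta)\ne(2,1)$, then $O_n\asymp n^{\theta/2}$. If $(\alpha,\theta)=(2,1)$, then $O_n\asymp1$.*

(ii) *If $\alpha=2$, then $E_n\asymp1$. If $\alpha>2$, then*
$$n^\kappa\lesssim E_n\lesssim n^{\theta/2},\qquad\kappa=\min\Big\{\frac\theta2,\ \frac{\alpha-2}{2(\alpha-\theta-1)}\Big\}.$$
*The last two bounds match when $\alpha\ge2+\theta$ or $\theta=1$.*

*Proof.* The upper bounds follow from Theorem 3.7, Proposition 4.1 and (4.1), since $A(u)=[u]_p$ when $\alpha=2$. Also, (4.1) gives $O_n\ge E_n\ge2$. So it suffices to prove the lower bounds for large $n$ and $(\alpha,\theta)\ne(2,1)$.

In this case $p>1$. Take $\beta=\min\{p,2\}$ in Lemma 3.10. Since $\|u_n\|_\infty\le2$, we have $[u_n]_p\le4^{p-\beta}c_2$. Lemma 4.2 proves (i). If $\alpha>2$, take $r=1/4$ in the definition of $A$. Theorem 3.7 and Lemma 3.10(ii) give
$$E(u_n)\gtrsim A(u_n)\gtrsim n^{\frac{\beta-q}{2(\beta-1)}}=n^\kappa. \tag{4.4}$$
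This proves (ii). □

Like Lemma 4.2, estimate (4.4) holds in every ambient Hilbert space and for every bounded closed convex $K\supset u_n(M_n)$. This lets us pass to infinite dimension.

**Theorem 4.4.** *Let $K$ be the closed unit ball of an infinite-dimensional Hilbert space.*

(a) *The implication $[u]_p<\infty\Rightarrow E(u)<\infty$ holds for all metric spaces $M$ and all $u:M\to K$ if and only if $\alpha=2$ or $\theta=0$.*

(b) *The implication $E(u)<\infty\Rightarrow O(u)<\infty$ holds for all such $M$ and $u$ if and only if $\theta\in\{0,1\}$.*

*Whenever an implication fails, there is a counterexample on a countable compact space that remains a counterexample on every neighborhood of some point $\mu_0$.*

*Proof.* The positive assertions follow from Theorem 3.7, Proposition 4.1(i)–(ii) and (4.1).

For the negative assertions we join the examples of Lemma 3.10, for a value of $\beta$ specified below. Choose $0<t_n\le1/2$ so that
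$$\delta_n:=t_n^p(1+\operatorname{diam}M_n)\to0.$$
Let $M$ be the disjoint union of a point $\mu_0$ and the spaces $M_n$. Use the metric $t_n^pd_n$ within $M_n$. Put each point of $M_n$ at distance $\delta_n$ from $\mu_0$, and at distance $\delta_n+\delta_{n'}$ from each point of $M_{n'}$ for $n'\neq n$. Then $M$ is countable and compact, and every neighborhood of $\mu_0$ contains all but finitely many $M_n$.

Regard each $\mathbb R^n$ as a subspace of $X$. Set $u(\mu_0)=0$ and $u=t_nu_n$ on $M_n$. If $f$ realizes $u$ on $M_n$, then
$$t_n^{-\alpha}f(t_nx,t_ny,\mu)$$
realizes $u_n$ on $t_n^{-1}K$, for the metric $d_n$, with the same $h$ and $m$. This rescaling preserves the optimization form. So, for all large $n$, the lower bounds for $u_n$ apply to the restriction of $u$ to any given neighborhood of $\mu_0$.

(a) Let $\alpha>2$ and $\theta>0$, and take $\beta=\min\{p,2\}$. The numbers $[u_n]_p$ are bounded, and $\|u(\mu)\|^p\le2^pd(\mu,\mu_0)$. Hence $[u]_p<\infty$. Since $\kappa>0$, estimate (4.4) excludes a realization on any neighborhood of $\mu_0$.

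(b) Let $0<\theta<1$, and take $\beta=q$. Given $r>0$, put $v=u$ on those $M_n$ with $2t_n>r$, and $v=0$ elsewhere. Then $\|v-u\|_\infty\le r$. On the retained pieces,
$$t_n^q\le(r/2)^{2-\alpha}t_n^p.$$
It follows that $[v|_{M_n}]_q\lesssim r^{2-\alpha}$ and $\|v(\mu)\|^q\lesssim r^{2-\alpha}d(\mu,\mu_0)$. Thus $[v]_q\lesssim r^{2-\alpha}$ on $M$, and Theorem 3.7 gives $E(u)<\infty$. On the other hand, Lemma 4.2 excludes an optimization realization on any neighborhood of $\mu_0$. □

**Example 4.5.** Let $M=[0,1]$, $\alpha=2$ and $\theta=0$. Hilbert's square-filling curve is $1/2$-Hölder. By Proposition 4.1(i), it is the minimizer map of a strongly convex objective that is Lipschitz in the parameter. More generally, Proposition 4.1(iii) realizes every $1/(\alpha-\theta)$-Hölder map from a Euclidean parameter set into $K$. The obstructions in Theorem 4.4 therefore need both an infinite-dimensional decision space and a parameter metric that is not Hilbertian.

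## 5. Conclusions

For a fixed bounded closed convex set in a Hilbert space, the branches of problems satisfying (A₁)–(A₃) are exactly the maps with $A(u)<\infty$. This condition reduces to the known Hölder estimate in finite dimension, for Hilbertian parameter spaces, and when $\alpha=2$ or $\theta=0$. For the other exponents it is strictly stronger in general. When $0<\theta<1$, optimization problems impose a further restriction that equilibrium problems do not.

We have not determined the exact order of $E_n$ when $2<\alpha<2+\theta$ and $\theta<1$. Our characterization of entire solution sets is limited to $\alpha=2$ and convex values, and moving constraint sets are not treated.

## References

[1] L.Q. Anh and P.Q. Khanh, Uniqueness and Hölder continuity of the solution to multivalued equilibrium problems in metric spaces, *J. Global Optim.* **37** (2007) 449–465.

[2] L.Q. Anh, P.Q. Khanh and T.N. Tam, On Hölder continuity of solution maps of parametric primal and dual Ky Fan inequalities, *TOP* **23** (2015) 151–167.

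[3] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[4] M. Baes, M. Diehl and I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming, *IEEE Trans. Automat. Control* **53** (2008) 1963–1967.

[5] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence, 2000.

[6] M. Bianchi and R. Pini, A note on stability for parametric equilibrium problems, *Oper. Res. Lett.* **31** (2003) 445–450.

[7] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* **63** (1994) 123–145.

[8] H.J. Brascamp and E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* **22** (1976) 366–389.

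[9] J.C. Duchi, P.L. Bartlett and M.J. Wainwright, Randomized smoothing for stochastic optimization, *SIAM J. Optim.* **22** (2012) 674–701.

[10] K. Fan, A generalization of Tychonoff's fixed point theorem, *Math. Ann.* **142** (1961) 305–310.

[11] A.B. Hempel, P.J. Goulart and J. Lygeros, Inverse parametric optimization with an application to hybrid system control, *IEEE Trans. Automat. Control* **60** (2015) 1064–1069.

[12] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* **43** (2006) 439–561.

[13] A.T. Kalai and S. Vempala, Simulated annealing for convex optimization, *Math. Oper. Res.* **31** (2006) 253–266.

[14] N.J. Kalton, Spaces of Lipschitz and Hölder functions and their applications, *Collect. Math.* **55** (2004) 171–217.

[15] S.J. Li and X.B. Li, Hölder continuity of solutions to parametric weak generalized Ky Fan inequality, *J. Optim. Theory Appl.* **149** (2011) 540–553.

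[16] E.J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934) 837–842.

[17] A. Naor, Impossibility of almost extension, arXiv:2009.11373.

[18] A. Naor and Y. Rabani, On Lipschitz extension from finite subsets, *Israel J. Math.* **219** (2017) 115–161.

[19] Y. Peres and D. Revelle, Mixing times for random walks on finite lamplighter groups, *Electron. J. Probab.* **9** (2004) 825–845.

[20] P. Preechasilp and R. Wangkeeree, Hölder continuity of solution maps to a parametric weak vector equilibrium problem, *Bull. Iranian Math. Soc.* **43** (2017), no. 6, 1751–1767.

[21] N.D. Yen, Hölder continuity of solutions to a parametric variational inequality, *Appl. Math. Optim.* **31** (1995) 245–255.
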